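# Tight Sample Complexity Bounds for Active Ranking from Noisy Multi-wise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active ranking of $n$ items from $m$-wise comparisons that are correct with probability $2/3$ and otherwise follow a fixed, unknown error distribution. Ren, Liu and Shroff (NeurIPS 2021) left logarithmic gaps for three problems in this model. We close all three, improving both the upper and the lower bound in each. With error probability $\delta$ and $k\le n/2$, top-$k$ selection takes $\Theta(\frac nm\log\frac k\delta+k\log_mk+k\log\frac1\delta)$ comparisons under winner feedback and $\Theta(\frac nm(\log_mk+\log\frac1\delta))$ under full-ranking feedback. Full ranking from full-ranking feedback takes $\Theta(\frac nm(\log_mn+\log\frac1\delta))$ comparisons, which for constant $\delta$ is the noiseless complexity. Our algorithms sample their own remaining mistakes and insert them into later comparisons as decoys. We also show that the rates for full-ranking feedback are unattainable if errors may depend on the history.

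## 1 Introduction

### 1.1 Background and motivation

A survey, a shopping page or a prompt to a language model can present many options at once. The reply may name the best option (*winner feedback*) or order all of them (*full-ranking feedback*). Ren, Liu and Shroff [11] asked how much such comparisons save when a learner chooses them adaptively, to find either the top $k$ items or the whole ranking.

Without noise the answer is known. For example, sorting from full-ranking feedback takes $\Theta(\frac nm\log_mn)$ comparisons [11]. With noise, the best previous upper bound loses the saving of $\log m$ in this expression. Repeating a comparison a constant number of times lowers its error only by a constant factor, however large $m$ is. We show that a constant overhead can instead reduce the number of errors by a power of $m$.

### 1.2 Problem formulation

We use the non-deterministic model of [11]. The items $[n]$ have an unknown strict ranking, and $i\succ j$ means that $i$ is above $j$. The learner may compare any set $S$ of at most $m$ items, where $2\le m\le n$. The correct result is the best item of $S$ under winner feedback, and the ranking of $S$ under full-ranking feedback. Sets with fewer than two items need no comparison.

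Each comparison of $S$ returns an independent draw from a fixed, unknown law $P_S$ that gives the correct result probability at least $2/3$. Nothing else is assumed about $P_S$, and the laws of different sets need not be related. An *instance* consists of the ranking and these laws.

An algorithm must be correct with probability at least $1-\delta$ on every instance, where $0<\delta\le1/4$. Its sample complexity is the supremum over instances of its expected number of comparisons. For top-$k$ selection we assume $1\le k<n$. We write
$$\kappa=\min\{k,n-k\},\qquad M=\lfloor m/2\rfloor .$$
Logarithms without a base are natural, and all implied constants are absolute.

A *majority vote with error $\epsilon$* repeats a comparison $\lceil18\log\frac1\epsilon\rceil$ times and takes the most frequent result. By Hoeffding's inequality it fails with probability at most $\epsilon$.

### 1.3 Main results

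Table 1 states the results for $k\le n/2$; the theorems cover every $k$. The lower bounds in the table hold even if every comparison is correct with probability exactly $2/3$. All proofs are in the supplementary material.

**Table 1:** The three noisy settings left open in [11].

| Problem and feedback | Lower bound in [11] | Upper bound in [11] | This paper |
|---|---|---|---|
| Top-$k$, winner | $\Omega(k+\frac nm\log\frac k\delta)$ | $O((\frac nm+k)\log\frac{k\log m}\delta)$ | $\Theta(\frac nm\log\frac k\delta+k\log_mk+k\log\frac1\delta)$ |
| Top-$k$, full-ranking | $\Omega(\frac nm\log_m\frac k\delta)$ | $O(\frac nm\log\frac{\min\{n/m,k\}\log m}\delta)$ | $\Theta(\frac nm(\log_mk+\log\frac1\delta))$ |
| Full ranking, full-ranking | $\Omega(\frac nm\log_m\frac n\delta)$ | $O(\frac nm\log\frac n{m\delta})$ | $\Theta(\frac nm(\log_mn+\log\frac1\delta))$ |

For two examples, let $\delta$ be constant. With $m=\sqrt n$, the cost of full ranking falls from $O(\sqrt n\log n)$ to $\Theta(\sqrt n)$. With $k=n/2$ and $m=e^{\sqrt{\log n}}$, selection from winner feedback was known to cost between $n$ and $n\log n$, and the answer is $\Theta(n\sqrt{\log n})$.

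## 2 Related works

For pairwise comparisons, Feige et al. [2] proved the rates $\Theta(n\log\frac\kappa\delta)$ for selection and $\Theta(n\log\frac n\delta)$ for sorting. Later work found leading constants for sorting [6] and for threshold functions [4, 15]. We use two devices from [2]: tournaments with increasing repetition, and tree search with backtracking. Sorting by sampling pivots, locating the other items and then sorting the gaps is also a known outline, used for instance in [6].

For multi-wise comparisons, the closest works are [10, 11]. They settle the four noiseless settings and noisy full ranking from winner feedback. Results for parametric noise, such as [12], concern a different model. The recent analyses of listwise ranking in [1, 14] assume deterministic answers. We know of no earlier improvement to the three rows of Table 1.

Our decoys have several predecessors. Planting questions with known answers is the idea behind the ringers of Golle and Mironov [3]. The direct product decoder of Impagliazzo et al. [8] trusts a batch of answers only if it agrees with a fixed set of answers on their overlap. Prairie and Tan [9] use a distributional version of that decoder for boosting, and resampling the current mistakes goes back to Schapire [13]. Our contribution is to find decoys among rare, unlabelled mistakes within the optimal budget, to iterate until no mistake remains, and to do so even with winner feedback.

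Our lower bounds apply a standard change of measure to adjacent layers of the Boolean cube. Gu, Li and Xu [5] prove general bounds of this form for noisy bit queries.

## 3 Certification with decoys

All our algorithms rest on one subroutine. Let $U$ be a set of $gb$ *claims*, each true or false. A *block* is a subset of size $b$. A *$(b,h)$-oracle* takes a set $S\subseteq U$ of size at most $b+h$ and *endorses* a random subset $Y\subseteq S$, subject to two conditions:

- The answer is an independent draw from a law depending only on $S$.
- If $S$ contains at most $b$ true claims, then $Y$ is exactly the set of these claims with probability at least $2/3$.

We want to retain many true claims and no false ones. Suppose we test a false claim together with $h$ known false claims, the *decoys*, drawn from the same distribution. The oracle cannot tell which of these $h+1$ claims is being tested. It therefore endorses that claim and no decoy with probability at most $1/(h+1)$. A true claim passes the same test with probability at least $2/3$.

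The false claims that survive are no longer distributed like the old decoys, so each round draws new decoys from the survivors. In both algorithms below, $A$ is the current set of survivors.

**Algorithm 1** Test$(B,D,L)$.

1. Query $B\cup D$ repeatedly. An answer $Y$ *supports* $e\in B$ if $e\in Y$ and $Y\cap D=\emptyset$.
2. Permanently *accept* $e$ once more than half of the answers so far support it.
3. Stop when all of $B\cap A$ is accepted, or after $L$ queries. *Reject* the unaccepted claims of $B\cap A$.

**Algorithm 2** Decoy Certification$(U,K,\delta)$ (DC).

1. Set $A\leftarrow U$ and $T\leftarrow\lceil2\log_hK\rceil$.
2. For $t=1,\dots,T$, put $L_t=18(t+2)$ and $L'_t=\lceil18(t+2+\log g)\rceil$, and perform two stages.
   - *Sampling.* Run up to $g$ trials, stopping after $h$ records. A trial draws a uniform block $B$ and runs Test$(B,\emptyset,L'_t)$. If any claims are rejected, it records one of them uniformly at random. Let $D$ be the set of recorded claims. This stage does not change $A$.
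   - *Filtering.* Partition $U$ uniformly at random into $g$ blocks. Run Test$(B,D,L_t)$ on each block $B$, and remove the rejected claims from $A$.
3. Partition $U$ into $g$ blocks and query each $\lceil18\log\frac{74}\delta\rceil$ times. Return the claims of $A$ endorsed by more than half of the answers for their block.

**Lemma 1.** *Let $10^4\le h\le\sqrt g$ and $1\le b\le h$. Suppose at most $K$ claims are false, where $1\le K\le gb$. Then DC makes $O(g(\log_hK+\log\frac1\delta))$ queries in expectation. With probability at least $1-\delta$ it returns no false claim. Each true claim is returned with probability at least $1/2$.*

Both kinds of feedback implement the oracle. A *statement* is an assertion of the form $i\succ j$.

**Lemma 2.** *Suppose we are given either*

*(a) winner feedback, an item $p$, and the statements $i\succ p$ for $g$ other items $i$, each statement forming its own group; or*

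*(b) full-ranking feedback and $g$ groups of at most $M$ statements each.*

*Suppose at most $K$ statements are false, where $K\ge1$ is known. Using $O(g(\log_m\min\{K,g\}+\log\frac1\delta))$ expected comparisons, one can mark some statements as certified, with the following guarantees. With probability at least $1-\delta$, all certified statements are true. Each statement whose group is entirely true is certified with probability at least $1/2$.*

## 4 Top-$k$ selection from winner feedback

**Lower bound.** A comparison can help to exclude many items, but it can confirm only its best item. This gives the terms proportional to $k$ below. The first term is already in [11].

**Theorem 3.** *Top-$k$ selection from winner feedback requires $\Omega(\frac nm\log\frac\kappa\delta+k\log_m\kappa+k\log\frac1\delta)$ expected comparisons.*

**Upper bound.** Lemma 2(a) certifies that items are above a pivot $p$. The next routine discards items below $p$. In a *duel*, we compare an item $w$ with $p$ until the wins of $w$ minus its losses reach $L$ (a pass) or $-1$ (a failure).

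**Algorithm 3** Gather$(V,p,K,\delta)$.

1. Set $g=\lceil|V|/m\rceil$, $a=\lceil4\log\frac K\delta\rceil$, $J=ga+5K$, $L=\lceil\log_2\frac{8J}K\rceil$ and $W=\emptyset$.
2. Split $V$ into $g$ groups of size at most $m$. Give each a counter equal to $a$.
3. For each group, while it is nonempty and its counter is positive, compare its items and let the returned winner duel $p$. On a pass, move that item to $W$ and add $4$ to the counter. On a failure, subtract $1$.
4. Return $W$.

**Lemma 4.** *Let $p\notin V$ and $H=\{i\in V:i\succ p\}$, and suppose $\max\{1,|H|\}\le K\le|V|$. Gather makes $O(K+\lceil|V|/m\rceil\log\frac K\delta)$ expected comparisons. Moreover, $\mathbb P\{H\subseteq W\}\ge1-\delta$ and $\mathbb E|W\setminus H|\le K/4$.*

Alternating Gather and certification gives an exact split.

**Lemma 5.** *With winner feedback, $N$ items can be split into those above and those below a pivot, with error probability at most $\delta$, using $O(N(\log_mN+\log\frac1\delta))$ expected comparisons.*

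Our selection algorithm reduces the problem to $O(\kappa)$ items, runs Quick-Select [7] with these splits, and verifies the answer.

**Theorem 6.** *Top-$k$ selection from winner feedback can be solved with $O(\frac nm\log\frac\kappa\delta+k\log_m\kappa+k\log\frac1\delta)$ expected comparisons.*

## 5 Top-$k$ selection from full-ranking feedback

**Lower bound.** The bound in [11] divides both $\log k$ and $\log\frac1\delta$ by $\log m$. The second saving is impossible.

**Theorem 7.** *Top-$k$ selection from full-ranking feedback requires $\Omega(\frac nm(\log_m\kappa+\log\frac1\delta))$ expected comparisons.*

**Upper bound.** For $k\le n/2$, we choose a pivot $p$ of rank $\Theta(k)$. Only $O(k)$ of the statements $p\succ i$ are false, so Lemma 2(b) can discard items cheaply. Once $O(km)$ items remain, we sort them with the algorithm of Section 6.

**Theorem 8.** *Top-$k$ selection from full-ranking feedback can be solved with $O(\frac nm(\log_m\kappa+\log\frac1\delta))$ expected comparisons.*

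## 6 Full ranking from full-ranking feedback

### 6.1 Fixed noise laws

**Lower bound.** A full ranking determines the top $\lfloor n/2\rfloor$ items, and $\log_mn\le\log_m\lfloor n/2\rfloor+2$. Theorem 7 therefore gives the following.

**Corollary 9.** *Full ranking from full-ranking feedback requires $\Omega(\frac nm(\log_mn+\log\frac1\delta))$ expected comparisons.*

**Upper bound.** We first remove the noise from an arbitrary batch of comparisons. For $g$ sets, separate majority votes would cost $O(g\log\frac g\delta)$.

**Lemma 10.** *With full-ranking feedback and error probability at most $\delta$, one can find*

*(a) the orders of any $N$ given pairs with $O(\lceil N/m\rceil(\log_mN+\log\frac1\delta))$ expected comparisons;*

*(b) the rankings of any $g$ given sets of size at most $m$ with $O(g(\log_mg+\log\frac1\delta))$ expected comparisons.*

Applying this at every level of a multi-way Quick-Sort would pay the factor $\log_mn$ twice. We instead search with constant reliability and apply Lemma 10 to the proposed final positions.

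**Algorithm 4** Decoy Sort$(V,\delta)$.

1. If $|V|\le m$, return the result of a majority vote with error $\delta$.
2. Choose a uniform set of $\lfloor|V|/m\rfloor$ pivots. Sort it recursively with error $\delta/3$.
3. Locate all other items in the gaps defined by the pivots, with total error $\delta/3$.
4. Sort all gaps by one application of Lemma 10(b), with error $\delta/3$.

Section A.11 specifies steps 3 and 4 and adds a restart rule.

**Theorem 11.** *Full ranking from full-ranking feedback can be solved with $O(\frac nm(\log_mn+\log\frac1\delta))$ expected comparisons.*

### 6.2 History-dependent noise

Decoys work because the law of a result does not depend on what the learner has already discovered. Without that property, Theorems 8 and 11 fail.

**Proposition 12.** *Suppose full-ranking feedback may depend on earlier comparisons and results, and is correct with conditional probability at least $2/3$. Then top-$k$ selection with $k\le\frac n{16m}$ requires $\Omega(\frac nm\log\frac k\delta)$ expected comparisons, and full ranking requires $\Omega(\frac nm\log\frac n{m\delta})$.*

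Thus no analysis that uses only the conditional probability of a correct result can improve the full-ranking upper bound stated in [11].

## 7 Conclusion

Together with [10, 11], these results determine the expected sample complexity, up to constant factors, in all eight settings considered in [11]. In particular, at constant confidence, sorting from full-ranking feedback has the same order of complexity with and without noise. Our constants are large and have not been optimized. We leave open the optimal dependence on the noise level and the complexity under a fixed budget.

# Supplementary Material

## A Proofs

### A.1 Standard tools

**Fact 13 (Gambler's ruin and Hoeffding's inequality).** *Let a walk start at $0$ and take independent steps, $+1$ with probability $a$ and $-1$ otherwise. It reaches $1$ with probability $\min\{1,\frac a{1-a}\}\le2a$. If $a\ge2/3$, then for positive integers $r$ and $L$:*

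- *it reaches $r$ in expected time at most $3r$;*
- *it reaches $-r$ with probability at most $2^{-r}$;*
- *it is positive at all positive times with probability $2a-1\ge1/3$;*
- *it is nonpositive at time $L$ with probability at most $e^{-L/18}$.*

**Shrinking loops.** Suppose iteration $j\ge1$ of a loop has input size $u_j$, with $u_j=0$ once the loop has ended. Suppose $\mathbb Eu_j\le N(3/4)^{j-1}$ and the iteration has conditional expected cost $O(cu_j(\lambda+j))$, where $\lambda\ge1$. Summing over $j$ gives total expected cost $O(cN\lambda)$. We call this a *shrinking loop*.

**Clean runs.** A run is *clean* if all its subroutine calls meet their stated correctness guarantees. The *clean cost* is the expectation of the number of comparisons times the indicator of a clean run. To bound it, we may assume at each call that all earlier calls succeeded. If the clean cost is at most $Q$, Markov's inequality gives
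$$\mathbb P\{\text{the run is clean and uses at most }rQ\text{ comparisons}\}\ge\mathbb P\{\text{clean}\}-1/r.\tag{1}$$

**Lemma 14.** *(a) The best of $N$ items can be found with error $\delta$ using $O(\lceil N/m\rceil\log\frac1\delta)$ comparisons. The worst can be found at the same cost under full-ranking feedback, and at cost $O(N\log\frac1\delta)$ under winner feedback.*

*(b) Let $n>16\kappa$. With probability at least $1/2$, one can find an item of rank in $(\kappa,16\kappa]$ using $O(n/m)$ comparisons. For rank counted from the bottom, $O(n)$ comparisons suffice.*

*(c) Suppose a procedure has clean cost at most a known $Q$, is clean with probability $\Omega(1)$, and returns the top $k$ items on clean runs. Then top-$k$ selection with error $\delta$ has expected cost $O(Q+\frac nm\log\frac1\delta)$ under full-ranking feedback and $O(Q+(\frac nm+k)\log\frac1\delta)$ under winner feedback.*

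*Proof.* (a) Run an $m$-way knockout tournament, deciding matches at level $i$ by majority votes with error $\delta2^{-i}$. The best item is eliminated with probability at most $\delta$. Level $i$, if it exists, has at most $\lceil N/m\rceil2^{2-i}$ matches, which gives the cost. For the worst item, advance the last item of each match, using pairs under winner feedback.

(b) Sample $\lfloor n/(4\kappa)\rfloor\ge n/(8\kappa)$ items uniformly with replacement. The sample meets the top $\kappa$ with probability at most $1/4$, and misses the top $16\kappa$ with probability at most $e^{-2}$. Find its best item by (a) with error $1/10$. These three probabilities sum to less than $1/2$. For rank from the bottom, find the worst item instead.

(c) By (1), truncating the procedure after $O(Q)$ comparisons yields the right set with probability at least a constant $c>0$. To check a candidate $k$-set, find its worst item and the best item outside it, and compare the two by majority vote. Accept if the former is higher. With error $c\delta/6$ for each of these three steps, the check errs with probability at most $c\delta/2$.

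Repeat independently until a candidate is accepted. An attempt accepts with probability at least $c/2$ and accepts a wrong set with probability at most $c\delta/2$. Thus the expected number of attempts is at most $2/c$, and the error is at most $\delta$. □

### A.2 Proof of Lemma 1

**Properties of Test.** Suppose every claim in $D$ is false. Then $B\cup D$ has at most $b$ true claims, and a correct answer supports exactly the true claims of $B$. Consider the walk that moves up on correct answers and down otherwise. When it reaches $1$, all true claims of $B$ have been accepted. If it is always positive, no false claim is accepted. Fact 13 gives:

- **(T1)** With probability at least $1-e^{-L/18}$, no true claim is rejected.
- **(T2)** If $B\cap A$ has no false claim, the expected number of queries is at most $3$.
- **(T3)** With probability at least $1/3$, exactly the false claims of $B\cap A$ are rejected.

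For arbitrary $D$, apply Fact 13 to the walk that moves up on answers supporting $e$:

- **(T4)** The probability of accepting $e$ is at most twice the probability that one answer supports $e$.

**Step 1: the distribution of the decoys.** Condition on the history before round $t$. Let $F$ be the set of false claims in $A$, and suppose $f=|F|\ge1$. Let $\alpha$ be the probability that a uniform block meets $F$. Then $\alpha\ge1/g$ and
$$\alpha\ge1-(1-1/g)^f\ge\frac f{g+f}.$$

Let $\sigma$ be the probability that a trial makes a record, and let $\nu$ be the law of the record given that one is made. By (T3) and (T1),
$$\alpha/3\le\sigma\le\alpha+e^{-L'_t/18}\le2\alpha.$$
By (T3) and symmetry, a trial records a given $e\in F$ with probability at least
$$\frac13\,\mathbb E\left[\frac{\mathbf 1\{e\in B\}}{\max\{1,|B\cap F|\}}\right]=\frac\alpha{3f}.$$
Consequently,
$$\nu(e)\ge\frac1{6f}\qquad\text{for every }e\in F.\tag{2}$$

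The number of records is distributed as $s=\min\{h,X\}$, with $X\sim\mathrm{Bin}(g,\sigma)$. Given $s$, the records are independent with law $\nu$. Using $\mathbb E\frac1{X+1}\le\frac1{g\sigma}$ and $h\le g$, we get
$$\mathbb E\frac1{s+1}\le\frac1h+\frac{3(g+f)}{gf}\le\frac4h+\frac3f.\tag{3}$$
Neither this step nor the next conditions on the decoys being false.

**Step 2: exchangeability.** For a set $C$ of $b-1$ claims, let $a(e,C,D)$ be the probability that the answer to $C\cup\{e\}\cup D$ contains $e$ and avoids $D$.

Fix $C$ and $s$. Draw $e_0,\dots,e_s$ independently from $\nu$, and let $Y$ be the answer to $C\cup\{e_0,\dots,e_s\}$. The $s+1$ events
$$\{e_i\in Y\text{ and }e_l\notin Y\text{ for all }l\ne i\},\qquad 0\le i\le s,$$
are disjoint. They are equally likely, because permuting the draws does not change the queried set. This remains true when draws coincide or lie in $C$. Hence
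$$\mathbb E_{e\sim\nu,\,D}\,[a(e,C,D)\mid s]\le\frac1{s+1}.\tag{4}$$

In the filtering stage, the other members of the block of $e$ form a uniform $(b-1)$-subset of $U\setminus\{e\}$, independent of $D$. A uniform $(b-1)$-subset $C$ of $U$ avoids $e$ with probability at least $1/2$. So the former law is pointwise at most twice the latter.

Let $f'$ be the number of false survivors after the round. By (T4), (2) and (4),
$$\mathbb E[f'\mid s]\le4\sum_{e\in F}\mathbb E_{C,D}[a(e,C,D)\mid s]\le\frac{24f}{s+1}.$$
By (3) and $h\ge10^4$,
$$\mathbb Ef'\le\frac{96f}h+72\le\frac f{\sqrt h}+72.$$
This also holds when $f=0$. By induction, the number $f_t$ of false survivors after round $t$ satisfies
$$\mathbb Ef_t\le Kh^{-t/2}+73.\tag{5}$$

**Correctness.** By (5), $\mathbb Ef_T\le74$. Each false survivor passes the final vote with probability at most $\delta/74$. Thus a false claim is returned with probability at most $\delta$.

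By (T1), round $t$ has a true decoy with probability at most $ge^{-L'_t/18}\le e^{-t-2}$. If it has none, a given true claim is removed with probability at most $e^{-t-2}$. So a given true claim is missing from the output with probability at most $2\sum_{t\ge1}e^{-t-2}+\delta/74<1/2$.

**Sample complexity.** Since $K\le gh\le g^2$, the numbers $T$, $L_t$ and $L'_t$ are all $O(\log g)$.

In the sampling stage, trials whose blocks miss $F$ cost at most $3g$ in expectation, by (T2). Each other trial makes a record with conditional probability at least $1/3$, so the expected number of these trials is at most $3h$. The stage therefore costs at most $3g+3hL'_t=O(g)$, as $h\le\sqrt g$.

In the filtering stage, (T2) applies to every block missing $F$, unless some decoy is true. The expected cost is at most
$$3g+L_t\left(ge^{-t-2}+\mathbb E\min\{g,f_{t-1}\}\right).$$
By (5) and $K\le gh$, the last expectation is at most $g\min\{1,h^{(3-t)/2}\}+73$. Since $L_t=O(\min\{t,\log g\})$, this stage also costs $O(g)$.

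The total is $O(gT+g\log\frac1\delta)$. □

### A.3 Proof of Lemma 2

Put $K'=\min\{K,g\}$. Take $h=\min\{m-2,\lfloor\sqrt g\rfloor\}$ in case (a), and $h=\lfloor\min\{M/4,\sqrt g\}\rfloor$ in case (b).

If $h<10^4$, then $m$ or $g$ is bounded by a constant, so $\log K'=O(1+\log_mK')$. Compare the items of each group by a majority vote with error $\delta/K'$. Certify the group if all its statements agree with the result. At most $K'$ groups contain a false statement, so the guarantees follow.

Now let $h\ge10^4$. The choice of $h$ and $K'\le g$ give $\log_hK'=O(1+\log_mK')$.

(a) Each statement is a claim, and $b=1$. To query at most $h+1$ claims, compare their items together with $p$. Endorse the claim of the returned winner, or nothing if $p$ is returned. If at most one of the items is above $p$, a correct comparison endorses exactly the true claims. This is a $(1,h)$-oracle, and Lemma 1 applies with the bound $K'$.

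(b) Cut each group into $4h$ labelled, possibly empty parts, each of size at most $\lceil M/(4h)\rceil\le M/(2h)$. Each part is a claim, true when all its statements are true. Any $2h$ claims involve at most $2M\le m$ items. To query them, compare these items and endorse the claims that agree with the returned ranking. This is an $(h,h)$-oracle on $4g$ blocks.

Apply Lemma 1 with the bound $\min\{K,4gh\}\le4hK'$, and certify all statements in the returned claims. The cost is as stated, since $\log_h(4hK')\le2+\log_hK'$. □

### A.4 Proof of Theorem 3

**Change of measure.** Fix an algorithm with error at most $\delta$ and sample complexity $\mathcal T$. Suppose instances $P$ and $P'$ have equal laws except on some *sensitive* sets, where $P_S\le RP'_S$ pointwise, with $R>1$. Let $N$ count the comparisons of sensitive sets. Fixing the algorithm's coins and summing over finite transcripts gives
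$$P\{\text{output}=x,\ N\le t\}\le R^t\,P'\{\text{output}=x\}.\tag{6}$$

Now choose $P$, $P'$, the sensitive sets and $x$ at random. Suppose $x$ is always the correct output under $P$, and $\mathbb E\,P'\{\text{output}=x\}\le\epsilon\le1/2$. For $t=\log_R\frac1{2\epsilon}$, (6) shows that $N\le t$ has average probability at most $\delta+1/2\le3/4$ under $P$. Hence
$$\mathbb EN\ge\frac14\log_R\frac1{2\epsilon}.\tag{7}$$

For $y\subseteq[n]$, let $\pi_y$ rank the items of $y$ first, ordering both $y$ and its complement by index. Adding an item to $y$ moves that item weakly up and preserves the order of the others. Each noise rule below makes the law on $S$ a function of the true order of $S$, with mass exactly $2/3$ on the correct result. Write $P^y$ for the resulting instance with ranking $\pi_y$. Throughout, $x$ is a uniform $k$-subset and $P=P^x$.

**Step 1: adding an item.** In a set of size $s$, return the $l$-th best item with probability $2\cdot3^{-l}$ for $l<s$, and the worst with probability $3^{1-s}$. Consecutive probabilities decrease by a factor of $2$ or $3$.

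Choose $j$ uniformly outside $x$, and let $P'=P^{x\cup\{j\}}$. The sensitive sets are those containing $j$. No item falls by more than one place, so $R=3$ is valid. Given $x\cup\{j\}$, the set $x$ is uniform among $k+1$ possibilities, so we may take $\epsilon=1/(k+1)$.

A comparison is sensitive for at most $m$ choices of $j$, so $\mathbb EN\le m\mathcal T/(n-k)$. By (7) and $(k+1)/2\ge\sqrt k$,
$$\mathcal T\ge\frac{n-k}{8m}\log_Rk,\qquad R=3.\tag{8}$$

**Step 2: removing an item.** Now spread the error probability $1/3$ uniformly over the wrong winners. Choose $j$ uniformly in $x$, and let $P'=P^{x\setminus\{j\}}$. The law on $S$ can change only if $j$ is the best item of $S$ under $\pi_x$; call these sets sensitive.

We may take $R=2m$ and $\epsilon=1/(n-k+1)$. A comparison is sensitive for at most one $j$, so $\mathbb EN\le\mathcal T/k$. Therefore
$$\mathcal T\ge\frac k8\log_{2m}(n-k).\tag{9}$$

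**Step 3: dependence on $\delta$.** Start from any noise rule. Change the ranking $\pi_x$ either by moving a uniform $j\notin x$ to the top, or by moving a uniform $j\in x$ to the bottom.

Define $P'$ for the new ranking as follows. If the correct result on $S$ is unchanged, keep $P_S$. Otherwise put mass $2/3$ on the new correct result, and spread $1/3$ over the other results in proportion to $P_S$. Then $P_S\le3P'_S$. The output $x$ is wrong under $P'$, so we may take $\epsilon=\delta$.

Define and count the sensitive sets as in Steps 1 and 2, respectively. Since $\frac1{2\delta}\ge\delta^{-1/2}$, we obtain
$$\mathcal T\ge\frac{n-k}{8m}\log_3\frac1\delta\qquad\text{and}\qquad\mathcal T\ge\frac k8\log_3\frac1\delta.\tag{10}$$

For $k\le n/2$, (8)–(10) give the theorem. For $k>n/2$, (9) and (10) suffice, because then $\frac nm\log\frac\kappa\delta\le2k(\log_m\kappa+\log\frac1\delta)$. □

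### A.5 Proof of Lemma 4

By Fact 13, an item of $H$ passes a duel with probability at least $1/2$, and the duel has expected length at most $3L$. Any other item passes with probability at most $2^{-L}$, and its duel has expected length at most $3$.

**Correctness.** While a group contains an item of $H$, each iteration ends in a pass with conditional probability at least $1/3$. Since $\frac23\cdot\frac43+\frac13(\frac34)^4<1$, the quantity $(3/4)^{\text{counter}}$ is a supermartingale during this period. The counter therefore reaches zero during it with probability at most $(3/4)^a\le\delta/K$. At most $K$ groups meet $H$, so $\mathbb P\{H\subseteq W\}\ge1-\delta$.

Let $X$ be the total number of duels, and let $Z=|W\setminus H|$. The counter rule gives $X\le ga+5|W|\le J+5Z$. Also $\mathbb EZ\le2^{-L}\mathbb EX$, where $2^{-L}\le K/(8J)\le1/40$. It follows that $\mathbb EX\le2J$ and $\mathbb EZ\le K/4$.

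**Sample complexity.** Group comparisons and duels of items outside $H$ cost at most $4\mathbb EX$ in expectation. Items of $H$ take part in at most $2K$ duels in expectation, at total expected cost at most $6KL=O(J)$. The total is $O(J)$. □

### A.6 Proof of Lemma 5

In iteration $j$, suppose $u\ge1$ items are undecided. Run Gather on them with $K=u$, and declare those outside $W$ to be below the pivot. If $W$ is nonempty, apply Lemma 2(a) to it with $K=u$, and declare the certified items to be above the pivot. Give each call error $\delta2^{-j-1}$, so the total error is at most $\delta$.

In expectation, at most $u/2$ items above the pivot and at most $u/4$ items below it remain undecided. Since $\lceil u/m\rceil\log u\le u\log_mu+u$, the iteration costs $O(u(\log_mN+\log\frac1\delta+j))$. This is a shrinking loop, and the bound follows. □

### A.7 Proof of Theorem 6

First consider Quick-Select on $N$ items, with any target rank. Iteration $j$ chooses a uniform pivot, splits the other items by Lemma 5 with error $2^{-j}/8$, and continues on the side that remains undecided, if any. The larger side of the true split has expected size at most $3/4$ of the current size. Thus the run is clean with probability at least $7/8$, and its clean cost is $O(N(1+\log_mN))$.

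We now produce a candidate top-$k$ set. If $n\le16\kappa$, run this Quick-Select directly. Otherwise there are two cases.

**Case $k=\kappa$.** Use Lemma 14(b) to find a pivot $p$ of rank in $(k,16k]$. Run Gather on the other items with $K=16k$ and error $1/8$. Count the run as unclean if $|W|>2K$. Given a good pivot, this has probability at most $1/4$, by Markov's inequality. On a clean run, $W$ has size at most $32k$ and contains the top $k$ items. Quick-Select finds them.

**Case $k>\kappa$.** Use Lemma 14(b) to find a pivot $p$ whose rank from the bottom is in $(\kappa,16\kappa]$. Set $V=[n]\setminus\{p\}$. While $|V|>32\kappa$, apply Lemma 2(a) to $V$ with $K=16\kappa$, using error $2^{-j}/8$ in iteration $j$, and delete the certified items.

Given a good pivot, at least half of $V$ is above it in every iteration. So this is a shrinking loop of cost $O(n(1+\log_m\kappa))$, and here $n<2k$. On a clean run, the final $V$ contains the bottom $\kappa$ items. Find them by Quick-Select and return their complement in $[n]$.

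In every case the run is clean with probability $\Omega(1)$, and the clean cost is
$$O\left(\frac nm\log(2\kappa)+k(1+\log_m\kappa)\right).$$
Lemma 14(c) completes the proof. □

### A.8 Proof of Theorem 7

Reversing all rankings exchanges $k$ and $n-k$, so assume $k\le n/2$.

For two rankings of an $s$-set, let $d(\sigma,\tau)$ be the least number of single-item moves that turn one into the other. The number of rankings at distance $r$ from $\tau$ does not depend on $\tau$ and is at most $s^{2r}$. Thus, for $2\le s\le m$, the function $Z_s(\theta)=\sum_\sigma\theta^{d(\sigma,\tau)}$ satisfies
$$Z_s\left(\frac1{3m^2}\right)\le\frac32<s!=Z_s(1).$$
Choose $\theta_s\in[\frac1{3m^2},1]$ with $Z_s(\theta_s)=3/2$. When the true order is $\tau$, return $\sigma$ with probability $\frac23\theta_s^{d(\sigma,\tau)}$.

This rule is correct with probability exactly $2/3$. Moving one item in the true order changes each probability by a factor of at most $3m^2$. The argument of Step 1 in Section A.4 therefore gives (8) with $R=3m^2$. The proof of the first bound in (10) applies unchanged. Together these prove the theorem. □

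### A.9 Proof of Theorem 8

Assume $k\le n/2$ by reversal. We use Theorem 11, whose proof does not depend on this one. If $n\le16km$, sort all items; this suffices because $\log_mn\le\log_mk+5$.

Otherwise use Lemma 14(b) to find a pivot $p$ of rank in $(k,16k]$, and set $V=[n]\setminus\{p\}$. While $|V|>16km$, divide the statements $p\succ i$, for $i\in V$, into $\lceil|V|/M\rceil$ groups of size at most $M$. Apply Lemma 2(b) with $K=16k$, using error $2^{-j}/8$ in iteration $j$. Delete the items whose statements are certified.

Given a good pivot, groups containing a false statement cover at most $16kM\le|V|/2$ items. Every other item is deleted with probability at least $1/2$. This is a shrinking loop of cost $O(\frac nm(1+\log_mk))$.

On a clean run, the final $V$ contains the top $k$ items. Sort it with error $1/8$ and return its first $k$ items. Since $|V|\le\min\{n,16km\}$, sorting also costs $O(\frac nm(1+\log_mk))$. The run is clean with probability $\Omega(1)$, so Lemma 14(c) applies. □

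### A.10 Proof of Lemma 10

(a) While the number $u$ of unresolved pairs exceeds $M$, divide them into $\lceil u/M\rceil$ groups of at most $M$ pairs. Compare the items of each group once, turning each pair into a statement. Apply Lemma 2(b) with $K=u$, using error $\delta2^{-j-1}$ in iteration $j$. Certified statements resolve their pairs.

A group is entirely true with probability at least $2/3$, so each pair is resolved with probability at least $1/3$. An iteration costs $O(\frac um(\log_mN+\log\frac1\delta+j))$, so this is a shrinking loop. Resolve the remaining pairs, of which there are at most $M$, by one majority vote with error $\delta/2$. The total error is at most $\delta$.

(b) In iteration $j$, compare each of the $u$ unresolved sets once. Apply (a), with error $\delta2^{-j}$, to all adjacent pairs in the returned rankings. A set is resolved if all its adjacent pairs are confirmed. If every call to (a) is correct, so is every accepted ranking.

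Each set is resolved with probability at least $\frac23\cdot\frac78$. There are at most $um$ pairs, so the iteration costs $O(u(\log_mg+\log\frac1\delta+j))$. This is again a shrinking loop. □

### A.11 Proof of Theorem 11

We may assume $m\ge8$. For smaller $m$, simulate a comparison of up to eight items by majority votes with error $1/84$ on all its pairs. Order the items by their numbers of wins, breaking ties by index. This has constant cost, is correct with probability at least $2/3$, and has a law depending only on the set.

Consider Decoy Sort on $N>m$ items. Put
$$g=\lfloor N/m\rfloor\ge\frac N{2m},\qquad\lambda=\log_mN+\log\frac1\delta.$$
We implement steps 3 and 4 with clean cost $O(\lambda N/m)$.

**Locating items when $g\le m$.** Cut the pivots into at most three parts, and the other items into $O(N/m)$ parts, all of size at most $M$. Apply Lemma 10(b), with error $\delta/3$, to all unions of a pivot part and a non-pivot part. This determines the gap of every item at the required cost.

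**Locating items when $g>m$.** We use a multi-way version of the search in [2]. Build a tree over the $g+1$ gaps, level by level, grouping consecutive nodes $M-1$ at a time. The last group of a level may be smaller. All leaves have the same depth $\Delta=O(\log_mN)$, and there are $O(g/m)$ internal nodes.

Each node represents an interval of the ranking. The endpoints of an internal node's children form a *pivot list* of size at most $M$. Attach an infinite path below each leaf, with every vertex representing that leaf's gap. A leaf and its path use the pivot list of the leaf's parent. Thus there are $O(g/m)$ lists in total.

Each unlocated item starts at the root. In one step, it is compared with the pivot list of its current vertex, and acts on the result as follows.

- If the result misorders the pivots, it stays.
- Otherwise, if the result places it outside the current interval, it moves to the parent.
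- Otherwise, it moves to the child indicated by the result.

Up to $M$ items using the same list share one comparison. One step for $u$ items therefore costs $O(c(u))$, where
$$c(u)=u/m+\min\{u,g/m\}.$$

The vertices whose intervals contain a given item form a ray from the root. Define the item's potential as the depth of the last ray vertex on the path from the root to its position, minus its distance from that vertex. A correct result raises the potential by one. Any result lowers it by at most one.

In $100\Delta$ steps, the number of correct results for this item stochastically dominates $\mathrm{Bin}(100\Delta,2/3)$. By Hoeffding's inequality it is at least $51\Delta$ with probability at least $3/4$. In that event the potential is at least $\Delta$, so the item is at or below its correct leaf.

Round $j$ runs this search afresh for the $u_j$ unlocated items. Each item ending at or below a leaf proposes that gap. Check all these items against the endpoints of their proposed gaps by Lemma 10(a), with error $\delta2^{-j}/3$. Confirmed items are located, and the rest enter the next round. The total error is at most $\delta/3$.

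Each item is located in a round with probability at least $1/2$, so $\mathbb Eu_j\le N2^{1-j}$. Since $g>m$, we have $\lceil u/m\rceil\le c(u)$ for integers $u\ge0$. Round $j$ therefore costs $O(c(u_j)(\lambda+j))=O(j\lambda\,c(u_j))$. The function $c$ is increasing and concave, and $N\le2mg$. Hence
$$\sum_{j\ge1}j\,\mathbb Ec(u_j)\le\frac{4N}m+\frac gm\sum_{j\ge1}j\min\{4m^22^{-j},1\}=O\left(\frac Nm+\frac gm\log^2m\right)=O\left(\frac Nm\right).$$

**Sorting the gaps.** Cut a gap of $z$ items into $\lceil z/M\rceil$ parts of size at most $M$. List all unions of one or two of its parts. Their rankings determine the ranking of the gap. Over all gaps, the number of listed sets is at most
$$\sum\lceil z/M\rceil^2\le\min\left\{N^2,\ 2(g+1)+\frac2{M^2}\sum z^2\right\}.$$
Two items whose ranks in $V$ differ by $r$ lie in the same true gap with probability at most $(1-g/N)^r$. Thus
$$\mathbb E\sum z^2\le N+2N\sum_{r\ge1}(1-g/N)^r=O(Nm).$$
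For the true gaps, the list therefore has expected length $O(N/m)$ and always has length at most $N^2$. Lemma 10(b) gives clean cost $O(\lambda N/m)$.

**Recursion and restart.** The recursive call at depth $i\ge1$ has at most $N/m^i$ items and error parameter $\delta3^{-i}$. Apart from its own recursive call, it has clean cost $O((N/m^i)(\lambda+i))$. Summing, Decoy Sort has clean cost $O(\lambda N/m)$. It is clean with probability at least $1-\delta$. Both conclusions also hold for $N=m$, where it is a single majority vote.

Finally, run Decoy Sort on $[n]$ with error $\delta/2$, and let $Q=O(\frac nm(\log_mn+\log\frac1\delta))$ bound its clean cost. Restart whenever an attempt would exceed $4Q$ comparisons. By (1), each attempt finishes with probability at least $1/2$. It finishes with a wrong answer with probability at most $\delta/2$. The expected cost is therefore at most $8Q$, and the error is at most $\delta$. □

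### A.12 Proof of Proposition 12

Use the rankings $\pi_y$ of Section A.4. The process $Q^y$ has true ranking $\pi_y$ and maintains a set $E$ of *exposed* items, initially empty. On a comparison of $S$, it returns the true order with probability $2/3$. Otherwise it returns the *default* order, induced on $S$ by $\pi_{y\cap E}$. Whenever the result differs from the default, it adds all of $S$ to $E$.

A result can differ from the default only if $S$ contains an unexposed item of $y$. This happens at most $|y|$ times, so $|E|\le m|y|$ throughout.

Choose a uniform $k$-set $x$ and a uniform $j\notin x$, and put $z=x\cup\{j\}$. Consider a transcript of $Q^x$ in which $j$ is never exposed. By induction, $Q^x$ and $Q^z$ have the same exposed set and the same defaults along this transcript. Comparisons without $j$ have the same law in both processes. Every comparison with $j$ returned the default, which has probability at least $1/3$ under $Q^z$. If $N$ counts the comparisons containing $j$, it follows that
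$$Q^x\{\text{output}=x,\ N\le t,\ j\text{ never exposed}\}\le3^t\,Q^z\{\text{output}=x\}.$$

Take $t=\log_3\frac{k+1}2$. Given $z$, the set $x$ is uniform among $k+1$ possibilities, so the right side has average at most $1/2$. Under $Q^x$, the item $j$ is exposed with probability at most $km/(n-k)\le1/8$. Hence $\mathbb P\{N\le t\}\le\frac14+\frac18+\frac12=\frac78$. Counting as in (8), the sample complexity is at least $\frac{n-k}{16m}\log_3k$.

Fixed laws are a special case of history-dependent noise, so Theorem 7 also gives $\Omega(\frac nm\log\frac1\delta)$. The two bounds together prove the claim for selection. For full ranking, take $k=\lfloor n/(16m)\rfloor$ if $n\ge16m$, and use Corollary 9 otherwise. □
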